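# A short proof of the $\Omega(T^{3/4})$ lower bound for projection-free online learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns online linear optimization over a convex set accessed through a linear minimization oracle. Weibel, Gaillard, Koolen and Taylor (2026) proved that every learner, randomized or not, that makes $m$ oracle calls per round has regret $\Omega(T^{3/4}m^{-1/4})$ against an oblivious adversary. We give a short, self-contained proof of their theorem. It keeps their regret constants and lowers the required dimension from order $(mT)^{7/2}$ to order $(mT)^{5/2}\log(mT)$. The hard set is the convex hull of a chain of balls with decreasing radii. One inequality controls all queries, and one orthogonality identity controls all plays.

## 1 Introduction

In online linear optimization, a learner picks points $x_0,\dots,x_{T-1}$ in a convex compact set $K\subset\mathbb R^n$, called the body. It sees a loss vector $g_t$ after each pick, and its regret is
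$$
\mathrm{Reg}_T=\sum_{t<T}\langle g_t,x_t\rangle-\min_{u\in K}\sum_{t<T}\langle g_t,u\rangle .
$$
For unit diameter and unit loss vectors, projected gradient descent has regret $O(\sqrt T)$ (Zinkevich, 2003). Online Frank–Wolfe (Hazan and Kale, 2012) avoids projections by calling a linear minimization oracle (LMO) once per round, and has regret $O(T^{3/4})$.

The main theorem of Weibel et al. (2026, Theorem 3.1) says that, in high dimension, no learner with a bounded number of calls per round improves on the exponent $3/4$. Its proof uses a square-root profile of step lengths, two recursions for quadratic minimization problems, and a case analysis of the oracle. We show that a different hard instance needs none of these.

### 1.1 Related work

The closest work is Weibel et al. (2026), which contains the only proof known to us for arbitrary randomized learners and oblivious linear losses. We keep its overall plan. A chain of atoms, each made of a shared walk and a private coordinate, is hidden by a random rotation, and the true run is compared with a "clean" run that uncovers the chain in order. The use of random rotations follows Woodworth and Srebro (2016) and Carmon et al. (2020).

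Two other recent papers obtain the same rate in different settings.

Sinha (2026) treats span methods and deterministic learners, with a better constant and in dimension $O(mT)$. For general deterministic learners the instance depends on the learner, and arbitrary randomized queries are left open.

Aggarwal (2026) treats randomized learners, also under a total call budget and in much smaller dimension. That proof first reduces plays to the hull of a known ball and the oracle answers, and then uses losses containing a norm penalty. Linearizing these losses at the plays gives loss vectors that depend on the learner's randomness, so it does not yield the theorem considered here. Our division of $N$ atoms into $\sqrt N$ blocks, with one new direction per block, uses the same accounting as Aggarwal's phases. The latter builds on the simplex bounds of Jaggi (2013) and Lan (2013).

Our decreasing radii are a geometric form of the offsets in the function $\max_j(\langle x,v_j\rangle-jc)$, a standard hard instance in nonsmooth optimization (Nemirovski, 1994; Woodworth and Srebro, 2017). On the unit sphere, the support function of our body has this form, up to an additive constant.

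### 1.2 Setting

**Instance, oracle and learner.** We use the model of Weibel et al. (2026). An *instance* is fixed before the game. It consists of a body $K\subset\mathbb R^n$, a map $\mathrm{LMO}$ with $\mathrm{LMO}(d)\in\arg\min_{x\in K}\langle d,x\rangle$, and loss vectors $g_0,\dots,g_{T-1}$. We write $B(w,\rho)$ for the closed ball of center $w$ and radius $\rho$. The learner is told a radius $r>0$ with $B(0,r)\subset K$.

In round $0$, the learner plays $x_0=0$ and observes $g_0$. In each round $t=1,\dots,T-1$, it makes at most $m$ adaptive oracle calls, plays $x_t$, and observes $g_t$. Its queries and plays are measurable functions of its past observations and of a random seed $\xi$ independent of the instance.

**Feasibility.** Weibel et al. require each play to lie in every body consistent with the observations. We use only the weaker requirement that $x_t\in K$ almost surely under our distribution of instances. The learner may therefore know this distribution and use it to play outside the hull of the points it has seen.

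### 1.3 Contributions

**A short proof for all learners (Section 2).** We prove Theorem 3.1 of Weibel et al. (2026), both in probability and in expectation, for all $m\ge1$ and $T\ge2$ and with the same supplied ball. The proof consists of three short lemmas and uses no result from the papers above.

**A smaller dimension.** The same argument works in dimension of order $(mT)^{5/2}\log(mT)$, with diameter at most $1$ in place of $\sqrt5/2$.

## 2 Lower bound for all learners

Throughout, $\log$ is the natural logarithm.

**Theorem 2.1 (Lower bound for every learner).** *Let $m\ge1$, $T\ge2$, $N=m(T-1)+1$, $r=\frac1{40}N^{-1/4}$ and $n\ge3\cdot10^4N^{5/2}\log N$. There is a distribution over instances with $B(0,r)\subset K\subset\mathbb R^n$, $\operatorname{diam}K\le1$ and $\|g_t\|=1$ under which every learner with at most $m$ oracle calls per round satisfies*
$$
\mathbb P\big[\mathrm{Reg}_T\ge0.25\,TN^{-1/4}\big]\ \ge\ 1-N^{-7}\ \ge\ 1-\tfrac1{100}N^{-1/4}
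$$
*and*
$$
\mathbb E[\mathrm{Reg}_T]\ \ge\ 0.23\,TN^{-1/4}.
$$

Since $\log N\le N$, the theorem covers every $n\ge1.1\cdot10^6N^{7/2}$, which is the range of the original statement. Since $N\le mT$, we also have $TN^{-1/4}\ge T^{3/4}m^{-1/4}$.

**Corollary 2.2 (A fixed instance for each learner).** *Let $m,T,N,n$ be as above and let $L,D>0$. For every learner with at most $m$ calls per round, some instance with $\operatorname{diam}K\le D$ and $\|g_t\|=L$ gives $\mathbb E_\xi[\mathrm{Reg}_T]\ge0.23\,LD\,TN^{-1/4}$.*

We now build the instance and outline the argument. Appendix A contains the complete proofs.

### 2.1 The hidden instance

**Body and its atoms.** Let $k=\lceil\sqrt N\rceil$. Cut $\{1,\dots,N\}$ into consecutive blocks $I_1,I_2,\dots$ of length $k$, the last one possibly shorter. Index $j$ lies in block $b(j)=\lceil j/k\rceil\le k$.

Draw a uniformly random orthonormal family $u_1,\dots,u_{k+1},\nu_1,\dots,\nu_N$ in $\mathbb R^n$, called the *frame*. The *atoms* are $w_0=0$ and
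$$
w_j=\frac12\Big(\nu_j+\frac{u_1+\dots+u_{b(j)}}{\sqrt k}\Big),\qquad 1\le j\le N .
$$
Each atom is the center of a ball, and the radii decrease linearly from $r$ to $0$:
$$
K=\operatorname{conv}\bigcup_{j=0}^N B(w_j,r_j),\qquad r_j=(N-j)\gamma,\qquad\gamma=\frac rN .
$$
The ball of index $0$ is the supplied ball $B(0,r)$.

**Oracle.** For $d\ne0$, the minimum of $\langle d,\cdot\rangle$ over the ball of index $\ell$ is
$$
\varphi_\ell(d)=\langle d,w_\ell\rangle-r_\ell\|d\|,
$$
attained at $w_\ell-r_\ell\,d/\|d\|$. Let $\mathrm{LMO}_j(d)$ be this point for the smallest $\ell$ that minimizes $\varphi_\ell(d)$ over $\{0,\dots,j\}$, and let $\mathrm{LMO}_j(0)=0$. The oracle of the instance is $\mathrm{LMO}=\mathrm{LMO}_N$. It is exact, because a linear function has the same minimum on a set and on its convex hull.

**Losses.** For $1\le j\le N$ and $b=b(j)$, define a *past* vector and a *future* vector,
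$$
p_j=-u_b+\frac1{\sqrt k}\sum_{i\in I_b,\ i<j}\nu_i,
\qquad
q_j=u_{b+1}+\frac1{\sqrt k}\sum_{i\in I_b,\ i\ge j}\nu_i .
$$
As $|I_b|\le k$, both have norm in $[1,\sqrt2]$, and $\|p_j+q_j\|\le\sqrt3$. The loss vector of round $t$ is
$$
g_t=p_{j_t}/\|p_{j_t}\|,\qquad\text{where } j_t=mt+1\le N .
$$
The comparator is the last atom $w_N$.

### 2.2 Proof outline

**Step 1. Earning reward requires knowing the future vector.** The sum $p_j+q_j$ is orthogonal to every atom, so $-\langle p_j,x\rangle\le\langle q_j,x\rangle+\sqrt3\,r$ on all of $K$. The comparator, in contrast, has $-\langle p_j,w_N\rangle=1/(2\sqrt k)$ for every $j$ (Lemma A.1).

**Step 2. The learner does not know the future vector.** In the *clean process*, call number $j$ is answered by $\mathrm{LMO}_j$. The $j$-th query is then formed without seeing the frame vectors that make up $w_j-w_\ell$ for $\ell>j$, so it is nearly orthogonal to these differences (Lemma A.2). Ball $j$ has a larger radius than all later balls, and therefore beats them. Hence the clean process is the true one with high probability. By the same near-orthogonality, $\langle q_{j_t},x_t\rangle$ is small (Lemma A.3).

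**Conclusion.** Each round costs a constant times $1/\sqrt k\approx N^{-1/4}$, up to an error of order $r$.

### 2.3 Remarks

**What replaces what.** Lemma numbers in the left column refer to Weibel et al. (2026).

| Original proof | This proof |
|---|---|
| Square-root profile and a recursion for the per-round cost (Lemmas A.1, A.2, B.1, B.3) | One inner product, Lemma A.1(b) |
| A second recursion, showing that hidden parts of atoms cannot cancel in a play (Lemmas B.4, B.5) | Identity (1) |
| Shrunk atoms, a decoy ball, and a two-case clean oracle with a random level (Lemmas B.7–B.9) | Inequality (3), with the level equal to the call number |
| Concentration of projections onto a random subspace (Lemma B.10) | The measure of one spherical cap |

The last row explains the smaller dimension: we bound single inner products, whereas the original proof bounds projections onto subspaces of dimension up to $2N$.

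## 3 Conclusion

The $\Omega(T^{3/4}m^{-1/4})$ bound for randomized learners follows from two features of one body. Decreasing radii keep the answer to call $j$ within the balls of index at most $j$. Orthogonality of $p_j+q_j$ to the atoms ties the reward of any feasible point to a direction that the learner has not yet seen. We do not know the smallest dimension in which the theorem holds.

## Appendix A. Proof of Theorem 2.1

The instance is that of Section 2.1.

### A.1 A deterministic lemma

**Lemma A.1 (Geometry).** *For every $1\le j\le N$:*

*(a) $\operatorname{diam}K\le1$, and hence $\|x\|\le1$ for all $x\in K$;*

*(b) $\langle p_j,w_N\rangle=-1/(2\sqrt k)$;*

*(c) $\langle p_j+q_j,x\rangle\ge-\sqrt3\,r$ for all $x\in K$.*

*Proof.* (a) Two atoms differ by $\frac12$ in at most two $\nu$-coordinates and by $\frac1{2\sqrt k}$ in at most $k$ $u$-coordinates. Their distance is at most $\sqrt3/2$, so $\operatorname{diam}K\le\sqrt3/2+2r<1$.

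(b) Let $b=b(j)$. Since $b\le b(N)$ and $\nu_N$ does not occur in $p_j$, the only frame vector common to $p_j$ and $w_N$ is $u_b$. Its coefficients are $-1$ and $1/(2\sqrt k)$.

(c) We have $p_j+q_j=u_{b+1}-u_b+k^{-1/2}\sum_{i\in I_b}\nu_i$. Thus, for $1\le\ell\le N$,
$$
2\sqrt k\,\langle p_j+q_j,w_\ell\rangle=\mathbf 1\{b(\ell)\ge b+1\}-\mathbf 1\{b(\ell)\ge b\}+\mathbf 1\{b(\ell)=b\}=0. \tag{1}
$$
The linear function $\langle p_j+q_j,\cdot\rangle$ also vanishes at $w_0=0$. Since $\|p_j+q_j\|\le\sqrt3$, it is at least $-\sqrt3\,r$ on each ball, and so on their convex hull. ∎

### A.2 Hidden directions

For $1\le j\le N$, the vectors *revealed at level $j$* are
$$
\Phi_j=(u_1,\dots,u_{b(j)},\ \nu_1,\dots,\nu_{j-1}).
$$
These families increase with $j$ and have fewer than $2N$ members. A vector is *hidden at level $j$* if it is a nonzero linear combination, with deterministic coefficients, of the frame vectors outside $\Phi_j$. The definitions in Section 2.1 show that:

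- $w_0,\dots,w_{j-1}$ and $p_1,\dots,p_j$ are functions of $\Phi_j$;
- $q_j$ and the differences $w_j-w_\ell$, for $\ell>j$, are hidden at level $j$.

**Lemma A.2 (Near-orthogonality).** *If $v\in\mathbb R^n$ is a measurable function of $(\xi,\Phi_j)$ and $z$ is hidden at level $j$, then*
$$
\mathbb P\big[\langle v,z\rangle>\gamma\|v\|\|z\|\big]\le N^{-9}.
$$

*Proof.* Condition on $(\xi,\Phi_j)$. Let $W$ be the orthogonal complement of the vectors of $\Phi_j$. Its dimension is
$$
s\ge n-2N\ge28800\,N^{5/2}\log N .
$$
The conditional law of the remaining frame vectors is invariant under rotations of $W$, so $\theta=z/\|z\|$ is uniform on the unit sphere of $W$. If $v\perp W$, the event is empty. Otherwise it implies $\langle e,\theta\rangle\ge\gamma$, where $e$ is the normalized projection of $v$ onto $W$.

We bound the measure of this cap by the classical volume argument (Ball, 1997, Lemma 2.2). Every point $\theta$ of the cap satisfies $\|\theta-\gamma e\|^2\le1-\gamma^2$, and so does the origin, because $\gamma^2\le\frac12$. The cone joining the origin to the cap therefore lies in a ball of radius $\sqrt{1-\gamma^2}$. The measure of the cap is the fraction of the unit ball of $W$ occupied by this cone, so it is at most
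$$
(1-\gamma^2)^{s/2}\le e^{-s\gamma^2/2}\le N^{-9},
$$
where we used $\gamma^2/2=N^{-5/2}/3200$. ∎

### A.3 The clean process

**Lemma A.3 (The good event).** *With probability at least $1-N^{-7}$, the plays of the learner satisfy $\langle q_{j_t},x_t\rangle\le\sqrt2\,\gamma$ for all $t<T$.*

*Proof.* By adding queries whose answers are ignored, we may assume that the learner makes exactly $m$ calls in each round $t\ge1$. Number the calls $1,\dots,N-1$, so that exactly $j_t-1$ calls precede the play of round $t$. On any history where a rule of the learner is undefined, let it output $0$.

*Step 1: The clean messages depend only on revealed vectors.* Run a copy of the learner with the same seed and the same losses, but answer call $j$ with $\mathrm{LMO}_j$. Write $d_j$ for its queries and $\tilde x_t$ for its plays. We do not assume that $\tilde x_t\in K$.

The answer to call $i$ is a function of $d_i$ and $w_0,\dots,w_i$. Each loss observed before call $j$ is a normalized $p_i$ with $i\le j$. By induction on $j$, the query $d_j$ is a function of $(\xi,\Phi_j)$. The play $\tilde x_t$ uses only the seed, the answers to calls $i<j_t$ and the losses $g_0,\dots,g_{t-1}$, so it is a function of $(\xi,\Phi_{j_t})$.

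*Step 2: A union bound.* Apply Lemma A.2 to the pairs $(d_j,\,w_j-w_\ell)$ for $1\le j<\ell\le N$, and to the pairs $(\tilde x_t,\,q_{j_t})$ for $t<T$. There are $\binom N2+T\le N^2$ pairs. Since $\|w_j-w_\ell\|\le1$ and $\|q_{j_t}\|\le\sqrt2$, with probability at least $1-N^{-7}$ all of them satisfy
$$
\langle d_j,w_j-w_\ell\rangle\le\gamma\|d_j\|,
\qquad
\langle q_{j_t},\tilde x_t\rangle\le\sqrt2\,\gamma\|\tilde x_t\| . \tag{2}
$$

*Step 3: The two processes coincide.* Suppose that (2) holds. For all $\ell>j$,
$$
\varphi_\ell(d_j)-\varphi_j(d_j)=(\ell-j)\,\gamma\|d_j\|-\langle d_j,w_j-w_\ell\rangle\ \ge\ 0. \tag{3}
$$
If $d_j\neq0$, the smallest minimizing index in $\{0,\dots,N\}$ is thus at most $j$, which gives $\mathrm{LMO}(d_j)=\mathrm{LMO}_j(d_j)$. If $d_j=0$, both answers are $0$.

Every clean answer is therefore the true answer to the same query, and by induction on the calls the two processes are identical. In particular $x_t=\tilde x_t$. Almost surely $x_t\in K$, so $\|x_t\|\le1$, and the second inequality of (2) gives the claim. ∎

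### A.4 Assembling the bounds

*Proof of Theorem 2.1.* The instance has the stated form, by construction and by Lemma A.1(a).

*Step 1: The bound in probability.* Since $N\ge(k-1)^2+1$, we have $2N-k^2\ge(k-2)^2\ge0$, and so
$$
\frac1{2\sqrt k}\ge2^{-5/4}N^{-1/4}\ge0.42\,N^{-1/4}.
$$
Since $\gamma\le r/2$, we also have $\sqrt3\,r+\sqrt2\,\gamma\le2.5\,r=0.0625\,N^{-1/4}$.

Fix $t$ and write $j=j_t$. On the event of Lemma A.3, Lemma A.1(b,c) gives
$$
\begin{aligned}
\langle p_j,x_t-w_N\rangle
&=\frac1{2\sqrt k}+\langle p_j+q_j,x_t\rangle-\langle q_j,x_t\rangle\\
&\ge\frac1{2\sqrt k}-\sqrt3\,r-\sqrt2\,\gamma\ \ge\ 0.3575\,N^{-1/4}.
\end{aligned}
$$
Dividing by $\|p_j\|\le\sqrt2$ yields $\langle g_t,x_t-w_N\rangle\ge0.25\,N^{-1/4}$. As $w_N\in K$, summing over $t$ gives $\mathrm{Reg}_T\ge0.25\,TN^{-1/4}$. The failure probability is at most $N^{-7}$, which is at most $\frac1{100}N^{-1/4}$ because $N^{27}\ge2^{27}>100^4$.

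*Step 2: The bound in expectation.* Comparing with the point $0\in K$ shows that $\mathrm{Reg}_T\ge-T$ almost surely. Hence
$$
\mathbb E[\mathrm{Reg}_T]\ \ge\ 0.99\cdot0.25\,TN^{-1/4}-\tfrac1{100}\,TN^{-1/4}\ \ge\ 0.23\,TN^{-1/4}. \qquad∎
$$

*Proof of Corollary 2.2.* Multiply the body, the supplied ball and the oracle answers by $D$, and the loss vectors by $L$. A learner for the scaled instances defines one for the original instances, whose regret is smaller by the factor $LD$. By Theorem 2.1, the average of $\mathbb E_\xi[\mathrm{Reg}_T]$ over the scaled instances is at least $0.23\,LD\,TN^{-1/4}$. Some realization of the frame attains at least this average. ∎
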